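\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnm}{\mathbb{R}^{n\times m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fro}[1]{\|#1\|_{\ell_2}}
\newcommand{\nuc}[1]{\|#1\|_{\ell_1}}
\newcommand{\spec}[1]{\|#1\|_{\ell_\infty}}
\newcommand{\dnuc}{\delta_{\mathrm{nuc}}}
\newcommand{\dflat}{\delta_{\mathrm{flat}}}
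\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}

\title{Low-Rank Inducing Norms Attain the Optimal Convex Recovery Threshold for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Low-rank inducing norms are convex regularizers that, unlike the nuclear norm, make use of the target rank. It is natural to ask whether they recover low-rank matrices from fewer measurements, and whether some other convex function does better still.

This work determines the best phase transition that any convex regularizer can reach for Gaussian measurements of an $n\times m$ matrix with prescribed singular values, uniformly random singular vectors and rank $r\le\min\{n,m\}/2$. The regularizer needs no symmetry and may depend on the singular values. The optimum is always attained by a low-rank inducing norm, and it depends only on the multiplicities of the singular values. If the nonzero singular values are distinct, no convex regularizer improves on the nuclear norm. For large square matrices the same holds for every spectrum as long as $r/n$ stays below a critical ratio $\rho_c\approx0.2405$. Above $\rho_c$, the low-rank inducing spectral norm is strictly better on flat spectra. For unitarily invariant regularizers we also prove a comparison that holds for every measurement operator, including every matrix completion pattern.

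\section{Introduction}
\subsection*{Background}
A matrix $X\in\Rnm$ of rank $r$ is commonly reconstructed from $p$ linear measurements $\cA(X)\in\R^p$ by solving
\begin{equation}\label{eq:prob}
\begin{aligned}
&\underset{M}{\textnormal{minimize}} && f(M)\\
&\textnormal{subject to} && \cA(M)=\cA(X)
\end{aligned}
\end{equation}
with a convex regularizer $f$. The standard choice is the nuclear norm \cite{RFP}. For Gaussian measurements it has a sharp phase transition at a known number $\dnuc$ of measurements \cite{ALMT,CRPW,DGM}. When $m=n$ and $r\ll n$, this number is about $6rn$, three times the number of degrees of freedom of $X$.

The nuclear norm makes no use of $r$. Grussler and Giselsson \cite{GG1} introduced the low-rank inducing norms
\[
\|\cdot\|_{g,r*}=\bigl(\|\cdot\|_g+\chi_{\rank(\cdot)\le r}\bigr)^{**},
\]
the convex envelopes of unitarily invariant norms $\|\cdot\|_g$ restricted to rank at most $r$. This family contains the spectral $k$-support norm \cite{MPS}. In \cite{GG2} the same authors show that the proximal mappings of its main members cost about as much as that of the nuclear norm. Their examples include matrices that a low-rank inducing norm completes exactly while the nuclear norm does not.

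\subsection*{Problem}
These examples raise the question of how much a better regularizer can gain. For one fixed $X$ the question is void, since one could take $f=\fro{\cdot-X}$. We therefore fix the singular values
\[
\sigma=(\sigma_1,\dots,\sigma_r,0,\dots,0)\in\R^n,\qquad \sigma_1\ge\dots\ge\sigma_r>0,
\]
and use the random orthogonal model \cite{CR}
\begin{equation}\label{eq:model}
X=U\Diag(\sigma)V^\T,
\end{equation}
where $U\in O(n)$ and $V\in O(m)$ are independent and Haar distributed. The regularizer may depend on $r$, $\sigma$ and $p$, but not on $U$, $V$ or $\cA$. What is the smallest $p$ for which some convex $f$ succeeds in \eqref{eq:prob}, and which $f$ attains it?

The main difficulty is that $f$ need not be unitarily invariant. Averaging $f$ over rotations does not evidently preserve success. Success depends only on the sublevel sets of $f$, whereas the average can be dominated by a small set of matrices on which $f$ is steep.

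\subsection*{Contribution}
We solve this problem for $n\le m$ and $r\le n/2$.
\begin{enumerate}[label=\roman*.]
\item For every $\sigma$ there is an explicit number $\delta_\sigma$ above which a low-rank inducing norm succeeds, and below which \emph{every} convex regularizer fails with high probability (Theorem~\ref{thm:main}). The result is non-asymptotic. For bounded $m/n$ the two regimes are separated by $O(\sqrt{\delta_\sigma})$ measurements, the same order as the known bound on the transition width of a single regularizer.
\item If the nonzero singular values are distinct, then $\delta_\sigma$ equals $\dnuc$ up to an exponentially small error. For square matrices there is a critical ratio $\rho_c\approx0.2405$ below which this holds for all spectra. Above it, the low-rank inducing spectral norm gains a constant fraction on flat spectra, and no other pair of regularizer and spectrum gains more (Theorem~\ref{thm:compare}).
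\item For distinct singular values and an \emph{arbitrary} operator $\cA$, the failure probability of the nuclear norm is at most an absolute constant times that of the low-rank inducing Frobenius or spectral norm (Theorem~\ref{thm:any}).
\end{enumerate}
In particular, the factor three mentioned above is unavoidable for convex regularization. It is incurred on all but a vanishing fraction of matrices, even if the singular values are known exactly.

The closest earlier work is the following. Traonmilin, Gribonval and Vaiter \cite{TGV} show that the nuclear norm is optimal for criteria based on restricted isometry guarantees. These criteria concern the worst matrix of rank $r$. They name the statistical dimension as another criterion, but do not optimize it. Celentano and Montanari \cite{CM} prove asymptotic lower bounds for convex penalties in Gaussian regression, for vectors with a prescribed coordinate distribution and under a width condition on the penalty. Rotationally invariant designs are treated in \cite{TYR}. The idea that the convex hull of the signal set should be a good regularizer appears in \cite{CRPW,CM}. The passage from descent cones to phase transitions is taken from \cite{ALMT}. What is new here is a sharp lower bound on the descent cones of an arbitrary convex function at a typical matrix.

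\subsection*{Outline}
Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:norms} attaches a low-rank inducing norm to each spectrum and computes its threshold. Section~\ref{sec:main} states the main results, and Section~\ref{sec:completion} turns to matrix completion. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n\le m$ and $1\le r\le n/2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For $x\in\R^n$, the matrix $\Diag(x)\in\Rnm$ has $x$ on its diagonal. Block diagonal matrices are written $\diag(\cdot,\dots,\cdot)$, and $t_\pm:=\max\{\pm t,0\}$. The columns of $U$ and $V$ are $u_\alpha$ and $v_\alpha$.

The vector of non-increasingly ordered singular values of $M$ is $\sigma(M)$. For a symmetric gauge function $g$ we write $\|M\|_g:=g(\sigma(M))$. Thus $\nuc{\cdot}$, $\fro{\cdot}$ and $\spec{\cdot}$ are the nuclear, Frobenius and spectral norms. Distances between matrices refer to the Frobenius norm. The low-rank inducing norm $\|\cdot\|_{g,r*}$ is the dual of
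\[
\|Y\|_{g^D,r}:=\max\{\langle Y,M\rangle:\|M\|_g\le1,\ \rank(M)\le r\},
\]
and this equals the dual gauge $g^D$ applied to the $r$ largest singular values of $Y$ \cite{GG1}. Von Neumann's inequality states that $\langle Y,M\rangle\le\langle\sigma(Y),\sigma(M)\rangle$, with equality if and only if $Y$ and $M$ have a simultaneous ordered singular value decomposition \cite{Lewis}.

\begin{defn}
A \emph{regularizer} is a function $f:\Rnm\to\R\cup\{\infty\}$ with closed convex sublevel sets. It \emph{recovers} $X$ from $\cA$ if $M=X$ is the only matrix with $\cA(M)=\cA(X)$ and $f(M)\le f(X)$.
\end{defn}
This covers all closed convex functions, and hence also convex side constraints. The \emph{descent cone} and its \emph{statistical dimension} are
\begin{align*}
\cD(f,X)&:=\{s(M-X):s\ge0,\ f(M)\le f(X)\},\\
\delta(f,X)&:=\E_G\dist^2\bigl(G,\cD(f,X)^\circ\bigr),
\end{align*}
where $G\in\Rnm$ is standard Gaussian and $^\circ$ denotes the polar cone. Recovery is equivalent to $\cD(f,X)\cap\ker\cA=\{0\}$. We call $\cA$ \emph{Gaussian} if its $p\times nm$ matrix has independent standard normal entries and is independent of $X$.

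\begin{prop}[{\cite[Theorem~7.1]{ALMT}}]\label{prop:almt}
Fix $f$ and $X$, let $\cA$ be Gaussian, and set $\delta=\delta(f,X)$ and $s=|p-\delta|$. Then $4\exp\bigl(-s^2/(8(\delta+s))\bigr)$ bounds the probability of failure if $p>\delta$, and the probability of recovery if $p<\delta$.
\end{prop}

We use three standard facts \cite{DS,Ledoux}.
\begin{enumerate}[label=(F\arabic*)]
\item An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.
\item For a standard Gaussian $G\in\R^{a\times b}$ we have $\E\spec{G}\le\sqrt a+\sqrt b$. If $a=b$, then $\E\lambda_{\max}((G+G^\T)/2)\le\sqrt{2a}$.
\item Let $\mu$ be the uniform probability measure on a unit sphere, or on a product of two unit spheres, each lying in a space of dimension at least $d$. Every closed set $A\neq\emptyset$ satisfies $\mu(A)\,\mu\{\dist(\cdot,A)>s\}\le Ce^{-cds^2}$.
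\end{enumerate}
All probability spaces are taken to be complete, so that projections of Borel sets are measurable.

\section{Low-Rank Inducing Norms for a Given Spectrum}\label{sec:norms}
Let $\cO_\sigma:=\{M:\sigma(M)=\sigma\}$, and define the symmetric gauge function $g_\sigma$ by
\[
\|M\|_{g_\sigma}:=\max_{1\le j\le n}\frac{\sigma_1(M)+\dots+\sigma_j(M)}{\sigma_1+\dots+\sigma_j}.
\]
For the \emph{flat} spectrum $\sigma_1=\dots=\sigma_r=1$, this is the low-rank inducing spectral norm $\|M\|_{\ell_\infty,r*}=\max\{\spec{M},\nuc{M}/r\}$.

Split $\{1,\dots,r\}$ into the maximal intervals $I_1,\dots,I_k$, in increasing order, on which $\sigma$ is constant. Their sizes $r_1,\dots,r_k$ are the \emph{multiplicities}. Put $I_{k+1}:=\{r+1,\dots,n\}$ and
\[
d_\sigma:=r(n+m-r)-\sum_{i=1}^k\frac{r_i(r_i+1)}2 .
\]
For $i\le k$ let $G_i$ be the symmetric part of a standard Gaussian $r_i\times r_i$ matrix, and let $G_{k+1}$ be a standard Gaussian $(n-r)\times(m-r)$ matrix. These matrices are independent of each other and of $(U,V)$. The random vector $z\in\R^n$ lists on $I_i$ the ordered eigenvalues of $G_i$ for $i\le k$, and on $I_{k+1}$ the singular values of $G_{k+1}$.

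\begin{prop}\label{prop:formula}
We have $\|\cdot\|_{g_\sigma,r*}=\|\cdot\|_{g_\sigma}$, and the unit ball of this norm is $\conv(\cO_\sigma)$. At every $X\in\cO_\sigma$, its descent cone has statistical dimension
\begin{equation}\label{eq:delta}
\delta_\sigma:=d_\sigma+\E\min_{\tau_1\ge\dots\ge\tau_k\ge0}\ \sum_{i=1}^{k+1}\sum_{\alpha\in I_i}\dist^2\bigl(z_\alpha,[\tau_i,\tau_{i-1}]\bigr),
\end{equation}
where $\tau_0:=\infty$ and $\tau_{k+1}:=0$. The corresponding number for the nuclear norm depends only on $(n,m,r)$ and equals
\begin{equation}\label{eq:dnuc}
\dnuc=d_\sigma+\E\min_{\tau\ge0}\Bigl[\sum_{\alpha\le r}(z_\alpha-\tau)^2+\sum_{\beta>r}(z_\beta-\tau)_+^2\Bigr].
\end{equation}
If $\dflat$ denotes \eqref{eq:delta} for the flat spectrum, then
\begin{equation}\label{eq:order}
rm\le\dflat\le\delta_\sigma\le\dnuc\le Crm .
\end{equation}
\end{prop}
The proof is in Appendix~\ref{app:formula}.

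\section{Optimal Recovery Thresholds}\label{sec:main}
\subsection{Arbitrary regularizers}
Our main result says that $\delta_\sigma$ is the threshold of convex regularization as a whole.

\begin{thm}\label{thm:main}
Let $X$ follow \eqref{eq:model}, let $\cA$ be Gaussian with $p$ rows, let $\lambda\ge1$, and put $\omega:=\sqrt{rm}+rm/n$.
\begin{enumerate}[label=\roman*.]
\item If $p\ge\delta_\sigma+\lambda\omega$, then $\|\cdot\|_{g_\sigma,r*}$ recovers $X$ with probability at least $1-Ce^{-c\lambda}$.
\item Every regularizer $f$ satisfies
\begin{equation}\label{eq:tail}
\Prob\Bigl\{\delta(f,X)<\delta_\sigma-\lambda\frac{rm}{n}\Bigr\}\le Ce^{-c\sqrt\lambda}.
\end{equation}
\item If $p\le\delta_\sigma-\lambda\omega$, then every regularizer $f$ recovers $X$ with probability at most $Ce^{-c\sqrt\lambda}$.
\end{enumerate}
\end{thm}
The constants depend neither on $f$ nor on $\sigma$. By \eqref{eq:order}, $\omega/\delta_\sigma\le(rm)^{-1/2}+1/n$, so the threshold is sharp as $n\to\infty$, even for $r=1$.

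The proof is given in Appendices~\ref{app:descent} and~\ref{app:main}. It rests on the observation that a typical point of $\cO_\sigma$ cannot have a smaller value of $f$ than nearly all points with which it is exchangeable. For nearby points, this puts a hyperplane of the tangent space of $\cO_\sigma$ into the closed descent cone. For points that differ in one singular pair, it yields descent directions within distance about $n^{-1/2}$ of the exchanges $u_\beta v_\beta^\T-u_\alpha v_\alpha^\T$. The direction that determines \eqref{eq:delta} is a nonnegative combination of such exchanges, and the errors enter only to second order.

\subsection{Comparison with the nuclear norm}
Define
\[
h(x):=\frac1\pi\int_0^2(s-x)_+\sqrt{4-s^2}\,ds ,\qquad \rho_c:=\frac{x_c^2}{2+x_c^2},
\]
where $x_c$ is the unique positive solution of $x^3=2h(x)$. Numerically, $x_c\approx0.7957$ and $\rho_c\approx0.2405$.

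\begin{thm}\label{thm:compare}
If all multiplicities are at most $\max\{1,m/100\}$, then
\begin{equation}\label{eq:simple}
0\le\dnuc-\delta_\sigma\le Ce^{-cm}.
\end{equation}
Further, let $m=n\to\infty$ and $r/n\to\rho\in[0,1/2]$.
\begin{enumerate}[label=\roman*.]
\item If $\rho<\rho_c$, then $\max_\sigma(\dnuc-\delta_\sigma)\to0$ exponentially fast.
\item If $\rho>\rho_c$, then $\liminf(\dnuc-\dflat)/n^2>0$.
\item If $\rho=0$, then $\delta_\sigma=(6+o(1))rn$ uniformly in $\sigma$.
\end{enumerate}
\end{thm}
Theorem~\ref{thm:compare} is proved in Appendix~\ref{app:compare}. Together with Theorem~\ref{thm:main}, it shows that a convex regularizer can lower the threshold of the nuclear norm only if one singular value is repeated a number of times proportional to the dimension.

\begin{rem}
The bound \eqref{eq:tail} also limits proximal denoising. For a finite convex $f$ and $\gamma\ge0$, Oymak and Hassibi \cite{OH} show that
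\[
\lim_{s\downarrow0}s^{-2}\,\E_G\fro{\prox_{s\gamma f}(X+sG)-X}^2=\E_G\dist^2\bigl(G,\gamma\,\partial f(X)\bigr).
\]
Since $\gamma\,\partial f(X)\subset\cD(f,X)^\circ$, the right-hand side is at least $\delta(f,X)$, even if $\gamma$ is tuned to $X$.
\end{rem}

\section{Case Study: Matrix Completion}\label{sec:completion}
In matrix completion, $\cA$ returns a subset of the entries, and Proposition~\ref{prop:almt} is not available. For unitarily invariant regularizers one can still compare with the nuclear norm, without any assumption on $\cA$.

\begin{thm}\label{thm:any}
Let $\sigma_1>\dots>\sigma_r>0$, let $X$ follow \eqref{eq:model}, and let $\cA$ be any linear operator, either fixed or independent of $X$. Every unitarily invariant regularizer $f$ satisfies
\[
\Prob\{\nuc{\cdot}\text{ does not recover }X\}\le r\,\Prob\{f\text{ does not recover }X\}.
\]
For $f=\|\cdot\|_{\ell_q,r*}$ with $1<q\le\infty$, the factor $r$ can be replaced by an absolute constant.
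\end{thm}
The proof is in Appendix~\ref{app:any}. Hence, whenever the low-rank inducing Frobenius or spectral norm completes such a matrix with probability tending to one, the nuclear norm does so from the same entries.

This is consistent with the examples in \cite{GG1,GG2}. There the singular vectors come from a particular Hankel matrix, and the observed entries are the positive ones, so the pattern depends on the matrix.

\section{Conclusion}
For Gaussian measurements, uniformly random singular vectors and $r\le n/2$, the low-rank inducing norms contain an optimal convex regularizer for every spectrum. Its threshold is that of the nuclear norm unless a singular value has very high multiplicity, which for square matrices requires $r$ to exceed about $0.24n$.

Our results do not cover ranks above $n/2$, structured singular vectors, or regularizers that depend on the measurements. It also remains open whether the nuclear norm is optimal for uniformly sampled entries among regularizers that are not unitarily invariant.

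\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}
By von Neumann's inequality and summation by parts, the unit ball of $\|\cdot\|_{g_\sigma}$ has the support function $Y\mapsto\langle\sigma(Y),\sigma\rangle$, and this value is attained on $\cO_\sigma$. So the ball is $\conv(\cO_\sigma)$, and the rank constraint in the definition of $\|\cdot\|_{g_\sigma^D,r}$ is inactive. This proves the first claim.

By invariance, let $X=\Diag(\sigma)$. The normal space $\cN$ of the manifold $\cO_\sigma$ at $X$ consists of those $Y$ for which $YX^\T$ and $X^\T Y$ are symmetric. Comparing entries gives
\[
\cN=\{\diag(Y_1,\dots,Y_k,W):Y_i=Y_i^\T\in\R^{r_i\times r_i},\ W\in\R^{(n-r)\times(m-r)}\}.
\]
Hence the tangent space $\cT=\cN^\perp$ has dimension $d_\sigma$, and a standard Gaussian element of $\cN$ is distributed as $\diag(G_1,\dots,G_{k+1})$.

The polar of the descent cone of $\|\cdot\|_{g_\sigma}$ is $\{Y:\langle Y,X\rangle=\langle\sigma(Y),\sigma\rangle\}$. By the equality case of von Neumann's inequality, it consists of the elements of $\cN$ with
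\begin{equation}\label{eq:polar}
\tau_iI\preceq Y_i\preceq\tau_{i-1}I\quad(i\le k),\qquad\spec{W}\le\tau_k
\end{equation}
for some $\tau_1\ge\dots\ge\tau_k\ge0$. For fixed $\tau_i$, the nearest point of \eqref{eq:polar} is found by clipping eigenvalues and singular values. This gives \eqref{eq:delta}. The polar cone for the nuclear norm is $\{\diag(\tau I_r,W):\spec{W}\le\tau\}$, which gives \eqref{eq:dnuc}.

The latter cone is contained in the cone \eqref{eq:polar}, which in turn is contained in the one for the flat spectrum. This proves the two middle inequalities of \eqref{eq:order}. The first follows from $d_\sigma\ge r(n+m-2r)\ge rm$. For the last, take $\tau=\spec{G_{k+1}}$ in \eqref{eq:dnuc} and use (F1) and (F2):
\begin{equation}\label{eq:upper}
\dnuc\le r(n+m-r)+r\,\E\spec{G_{k+1}}^2\le r(6m+1).
\end{equation}
\qed

\medskip
Two reformulations will be used below. First, \eqref{eq:delta} reads $\delta_\sigma=d_\sigma+\E\dist^2(z,\cC)$ for the convex cone
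\[
\cC:=\{y\in\R^n_{\ge0}:y_\alpha\ge y_\beta\text{ whenever }\alpha\in I_i,\ \beta\in I_j,\ i<j\}.
\]
Second, given $X$ in \eqref{eq:model}, the matrix
\begin{equation}\label{eq:Z}
Z:=U\Diag(z)V^\T
\end{equation}
is a standard Gaussian element of the normal space at $X$. Indeed, given $X$, the pair $(U,V)$ is uniform on a coset of the stabilizer of $\Diag(\sigma)$. This stabilizer conjugates each of the first $k$ blocks by an arbitrary orthogonal matrix and rotates the last block on both sides. These operations preserve the laws of $G_1,\dots,G_{k+1}$ and act transitively on the elements of $\cN$ with given $z$.

\subsection{Descent Directions}\label{app:descent}
In this subsection $f$ is an arbitrary regularizer.

\begin{lem}\label{lem:tangent}
Almost surely,
\[
\delta(f,X)\ge d_\sigma-1+\E\bigl[\dist^2\bigl(Z,\cD(f,X)^\circ\bigr)\,\big|\,X\bigr].
\]
\end{lem}
\begin{proof}
Let $\mu$ be the law of $X$, which is the normalized volume on $\cO_\sigma$. Let $B(X,\varepsilon)$ be the part of $\cO_\sigma$ within distance $\varepsilon$ of $X$. Its measure $b(\varepsilon)$ does not depend on $X$. Put
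\[
q_\varepsilon(X):=\mu\{X'\in B(X,\varepsilon):f(X')\le f(X)\}/b(\varepsilon),
\]
and let $\varepsilon$ tend to zero along a fixed sequence. We claim that $\limsup q_\varepsilon(X)\ge1/2$ almost everywhere.

Otherwise there are $\eta>0$ and a set $A$ with $\mu(A)>0$ on which $q_\varepsilon\le1/2-\eta$ for all small $\varepsilon$. Every pair $(X,X')$ satisfies $f(X')\le f(X)$ or $f(X)\le f(X')$. By symmetry,
\[
\int_A\frac{\mu(A\cap B(X,\varepsilon))}{b(\varepsilon)}\,d\mu(X)\le2\int_Aq_\varepsilon\,d\mu\le(1-2\eta)\mu(A).
\]
The left-hand side tends to $\mu(A)$ by the Lebesgue density theorem. This contradiction proves the claim.

Fix $X$ as in the claim, with tangent and normal spaces $\cT$ and $\cN$, and write $\cD=\cD(f,X)$. If $Y\in\cD^\circ$, then every $X'\in\cO_\sigma$ with $f(X')\le f(X)$ satisfies
\[
\langle P_\cT Y,X'-X\rangle\le-\langle P_\cN Y,X'-X\rangle=O\bigl(\fro{X'-X}^2\bigr),
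\]
where $P$ denotes orthogonal projection. Suppose that two elements of $\cD^\circ$ had linearly independent projections onto $\cT$. Then $\limsup q_\varepsilon(X)$ would be at most the fraction of the unit ball of $\cT$ that lies in two half-spaces with independent normals. This fraction is less than $1/2$. Hence $\cD^\circ\subset L\oplus\cN$ for a line $L\subset\cT$, and
\[
\dist^2(G,\cD^\circ)=\fro{P_{\cT\cap L^\perp}G}^2+\dist^2(P_LG+P_\cN G,\cD^\circ).
\]
The first term has mean $d_\sigma-1$. The second is convex in the centered variable $P_LG$, which is independent of $P_\cN G$. Jensen's inequality and \eqref{eq:Z} complete the proof.
\end{proof}

\begin{lem}\label{lem:sphere}
In the setting of \textup{(F3)}, let $F$ be lower semicontinuous with values in $\R\cup\{\infty\}$. Let $x$ and $x'$ be random points, possibly dependent, each with law $\mu$. Then
\[
\Prob\bigl\{\dist\bigl(x',\{F\le F(x)\}\bigr)>s\bigr\}\le Ce^{-cds^2}.
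\]
\end{lem}
\begin{proof}
For $0<\varepsilon<1$ choose $t\in\R\cup\{\infty\}$ with $\mu\{F<t\}\le\varepsilon\le\mu\{F\le t\}$. The event in question implies that $F(x)<t$ or $\dist(x',\{F\le t\})>s$. By (F3), its probability is at most $\varepsilon+Ce^{-cds^2}/\varepsilon$. Take $\varepsilon=e^{-cds^2/2}$.
\end{proof}

\begin{lem}\label{lem:exchange}
Let $\alpha\in I_i$ and $\beta\in I_j$ with $i<j$. There are unit vectors $a_{\alpha\beta}\in\R^n$ and $b_{\alpha\beta}\in\R^m$, depending on $(U,V)$, such that
\[
a_{\alpha\beta}b_{\alpha\beta}^\T-u_\alpha v_\alpha^\T\in\cD(f,X)
\]
and such that $\theta_{\alpha\beta}:=\|a_{\alpha\beta}-u_\beta\|_2^2+\|b_{\alpha\beta}-v_\beta\|_2^2$ satisfies $\Prob\{\theta_{\alpha\beta}>s\}\le Ce^{-c|I_j|s}$.
\end{lem}
\begin{proof}
Suppose first that $j=k+1$. Condition on all $u_\gamma$ and $v_\gamma$ with $\gamma\le r$ and $\gamma\ne\alpha$. This fixes $X_0:=X-\sigma_\alpha u_\alpha v_\alpha^\T$. Each of the pairs $(u_\alpha,v_\alpha)$ and $(u_\beta,v_\beta)$ is then uniform on the product of the unit spheres of two fixed subspaces, of dimensions $n-r+1$ and $m-r+1$. On this product let
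\[
F(a,b):=f(X_0+\sigma_\alpha ab^\T),
\]
so that $F(u_\alpha,v_\alpha)=f(X)$. Let $(a_{\alpha\beta},b_{\alpha\beta})$ be a point of $\{F\le f(X)\}$ nearest to $(u_\beta,v_\beta)$. It gives a descent direction as stated, and Lemma~\ref{lem:sphere} gives the tail bound.

Now let $j\le k$. Put $J:=I_j\cup\{\alpha\}$ and $R:=\sum_{\gamma\in J}u_\gamma v_\gamma^\T$. Condition on $R$ and on all $u_\gamma$ and $v_\gamma$ with $\gamma\le r$ and $\gamma\notin J$. Applying one orthogonal matrix to the columns $J$ of both $U$ and $V$ preserves these data and the law of $(U,V)$. Hence each of $u_\alpha$ and $u_\beta$ is uniform on the unit sphere of the range of $R$, which has dimension $r_j+1$. Moreover, $v_\gamma=R^\T u_\gamma$ for $\gamma\in J$, and
\[
X=X_0+(\sigma_\alpha-\sigma_\beta)u_\alpha u_\alpha^\T R,\qquad X_0:=\sigma_\beta R+\sum_{\gamma\le r,\ \gamma\notin J}\sigma_\gamma u_\gamma v_\gamma^\T ,
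\]
where $X_0$ is fixed and $\sigma_\alpha>\sigma_\beta$. Argue as before with $F(a):=f(X_0+(\sigma_\alpha-\sigma_\beta)aa^\T R)$, and set $b_{\alpha\beta}:=R^\T a_{\alpha\beta}$.
\end{proof}

The next lemma concerns $z$ alone. Let $y$ be the projection of $z$ onto $\cC$, and let $\xi:=z-y$. Then $\xi\in\cC^\circ$ and $\langle\xi,y\rangle=0$. Also $0\le y_\alpha\le\|z\|_\infty$ for all $\alpha$, since truncation at $\|z\|_\infty$ preserves $\cC$.

\begin{lem}\label{lem:flow}
There is an event $\cG$, determined by $z$ and of probability at least $1-Ce^{-cm}$, on which $\|z\|_\infty\le3\sqrt m$ and
\[
\xi=\sum_{\alpha,\beta}\pi_{\alpha\beta}(e_\beta-e_\alpha),
\]
where $e_\alpha$ are the standard basis vectors. The weights $\pi_{\alpha\beta}\ge0$ are functions of $z$ with the following properties.
\begin{enumerate}[label=\roman*.]
\item If $\pi_{\alpha\beta}>0$, then $\alpha\in I_i$ and $\beta\in I_j$ with $i<j$ and $|I_j|\ge cn$.
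\item $\sum_\alpha\pi_{\alpha\beta}\le3\sqrt m$ for every $\beta$, and $\sum_{\alpha,\beta}\pi_{\alpha\beta}\le6r\sqrt m$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t:=\min_{\alpha\le r}y_\alpha$. Then $y_\beta=\min\{z_\beta,t\}$ for $\beta>r$. Let $A:=\{\alpha:y_\alpha=t\}$. For small $\varepsilon>0$ we have $y+\varepsilon\one_A\in\cC$, so $\langle\xi,\one_A\rangle\le0$. This gives
\[
\sum_{\beta>r}(z_\beta-t)_+\le\sum_{\alpha\in A,\ \alpha\le r}(t-z_\alpha)\le rt+\sum_{\alpha\le r}(z_\alpha)_- ,
\]
and therefore
\begin{equation}\label{eq:t}
nt\ge\sum_{\beta>r}z_\beta-\sum_{\alpha\le r}(z_\alpha)_- .
\end{equation}
Write $a=n-r$ and $b=m-r$, so that $r\le a\le b$. We have $\E\sum_{\beta>r}z_\beta^2=ab$ and $\E\sum_{\beta>r}z_\beta^4=ab(a+b+1)\le3ab^2$. H\"older's inequality yields
\begin{equation}\label{eq:nucmean}
\E\sum_{\beta>r}z_\beta\ge\frac{(ab)^{3/2}}{(3ab^2)^{1/2}}=\frac{a\sqrt b}{\sqrt3}.
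\end{equation}
Since $G_i$ and $-G_i$ have the same law and $\E\fro{G_i}^2\le r_i^2$,
\[
\E\sum_{\alpha\le r}(z_\alpha)_-=\frac12\sum_{i\le k}\E\nuc{G_i}\le\frac12\sum_{i\le k}r_i^{3/2}\le\frac{a\sqrt b}2 .
\]
As $a\ge n/2$ and $b\ge m/2$, the right-hand side of \eqref{eq:t} has mean at least $0.027\,n\sqrt m$. It is a $\sqrt n$-Lipschitz function of $(G_1,\dots,G_{k+1})$. By (F1), (F2) and a union bound, the conditions
\begin{equation}\label{eq:good}
t\ge\frac{\sqrt m}{50},\qquad\spec{G_i}\le\sqrt{2r_i}+\frac{\sqrt m}{100}\ \ (i\le k),\qquad0<z_\beta\le3\sqrt m\ \ (\beta>r)
\end{equation}
hold with probability at least $1-Ce^{-cm}$. Let $\cG$ be this event.

On $\cG$ all entries of $y$ are positive. So $y\pm\varepsilon\one\in\cC$ for small $\varepsilon$, and $\sum_\alpha\xi_\alpha=0$. For each $j$, the indicator vector of $I_1\cup\dots\cup I_{j-1}\cup\{\beta\in I_j:\xi_\beta>0\}$ lies in $\cC$. Hence
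\[
\sum_{i\le j}\sum_{\beta\in I_i}(\xi_\beta)_+\le\sum_{i<j}\sum_{\alpha\in I_i}(\xi_\alpha)_- .
\]
We can therefore go through the indices in increasing order and match each positive entry of $\xi$ with unused negative mass from earlier blocks. All negative mass is used in the end, because $\sum_\alpha\xi_\alpha=0$. This defines $\pi$ with $\sum_\alpha\pi_{\alpha\beta}=(\xi_\beta)_+$ and $\sum_\beta\pi_{\alpha\beta}=(\xi_\alpha)_-$.

Negative entries of $\xi$ occur only for $\alpha\le r$, and $-2\|z\|_\infty\le\xi_\alpha\le\|z\|_\infty$. This proves item~ii. If $\xi_\beta>0$ for some $\beta\in I_j$ with $j\le k$, then $z_\beta>t$, and \eqref{eq:good} forces $\sqrt{2r_j}\ge\sqrt m/100$. Together with $|I_{k+1}|\ge n/2$, this proves item~i.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Item~i follows from Propositions~\ref{prop:almt} and~\ref{prop:formula}.

For item~ii, write $\cD=\cD(f,X)$, and split \eqref{eq:Z} as $Z=Y+\Xi$ with $Y:=U\Diag(y)V^\T$ and $\Xi:=U\Diag(\xi)V^\T$. On $\cG$, Lemmas~\ref{lem:exchange} and~\ref{lem:flow} give the descent direction
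\[
\Delta:=\sum_{\alpha,\beta}\pi_{\alpha\beta}\bigl(a_{\alpha\beta}b_{\alpha\beta}^\T-u_\alpha v_\alpha^\T\bigr)=\Xi+H,\qquad H:=\sum_{\alpha,\beta}\pi_{\alpha\beta}\bigl(a_{\alpha\beta}b_{\alpha\beta}^\T-u_\beta v_\beta^\T\bigr).
\]
Every $Y'\in\cD^\circ$ satisfies $\fro{Z-Y'}^2\ge2\langle Z-Y',\Delta\rangle-\fro{\Delta}^2$ and $\langle Y',\Delta\rangle\le0$. Since $\langle Y,\Xi\rangle=0$,
\begin{equation}\label{eq:key}
\dist^2(Z,\cD^\circ)\ge2\langle Z,\Delta\rangle-\fro{\Delta}^2=\|\xi\|_2^2+2\langle Y,H\rangle-\fro{H}^2 .
\end{equation}

We bound both error terms by means of $S:=\sum_{\alpha,\beta}\pi_{\alpha\beta}\theta_{\alpha\beta}$. For one pair $(\alpha,\beta)$, drop the indices and write $a=u_\beta+a'$ and $b=v_\beta+b'$. Then
\begin{equation}\label{eq:split}
ab^\T-u_\beta v_\beta^\T=a'v_\beta^\T+u_\beta b'^\T+a'b'^\T .
\end{equation}
Because $a$ and $b$ are unit vectors, $\langle a',u_\beta\rangle=-\|a'\|_2^2/2$ and $\langle b',v_\beta\rangle=-\|b'\|_2^2/2$. Because $(u_\beta,v_\beta)$ is a singular pair of $Y$,
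\[
\langle Y,ab^\T-u_\beta v_\beta^\T\rangle=-\tfrac12y_\beta\theta_{\alpha\beta}+a'^\T Yb'\ge-\|y\|_\infty\theta_{\alpha\beta}.
\]
Thus $\langle Y,H\rangle\ge-3\sqrt m\,S$.

Next, split $H$ into three sums according to \eqref{eq:split}. The $v_\beta$ are orthonormal, so by the Cauchy--Schwarz inequality the first sum has squared Frobenius norm
\[
\sum_\beta\Bigl\|\sum_\alpha\pi_{\alpha\beta}a'_{\alpha\beta}\Bigr\|_2^2\le\sum_\beta\Bigl(\sum_\alpha\pi_{\alpha\beta}\Bigr)\Bigl(\sum_\alpha\pi_{\alpha\beta}\theta_{\alpha\beta}\Bigr)\le3\sqrt m\,S.
\]
The same bound holds for the second sum. The third has Frobenius norm at most $S/2$. By \eqref{eq:key}, on $\cG$,
\begin{equation}\label{eq:loss}
\|\xi\|_2^2-\dist^2(Z,\cD^\circ)\le C(\sqrt m\,S+S^2).
\end{equation}

Set $S:=0$ outside $\cG$. There the left-hand side of \eqref{eq:loss} is at most $\|z\|_2^2$, and $\E[\|z\|_2^2\one_{\cG^c}]\le Cnm\,e^{-cm}\le C$. Recall that $z$ is independent of $X$ and that $\delta_\sigma=d_\sigma+\E\|\xi\|_2^2$. Lemma~\ref{lem:tangent} now gives
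\begin{equation}\label{eq:cond}
\delta_\sigma-\delta(f,X)\le C+C\,\E\bigl[\sqrt m\,S+S^2\,\big|\,X\bigr].
\end{equation}

The weights $\pi_{\alpha\beta}$ depend only on $z$, and the $\theta_{\alpha\beta}$ only on $(U,V)$. Let $\kappa\ge1$. By Lemma~\ref{lem:exchange} and Lemma~\ref{lem:flow}.i, every pair with positive weight satisfies $\|\theta_{\alpha\beta}\|_{L^\kappa}\le C\kappa/n$. Minkowski's inequality, applied conditionally on $z$, and Lemma~\ref{lem:flow}.ii yield $\|S\|_{L^\kappa}\le C\kappa r\sqrt m/n$. Conditional expectation contracts $L^\kappa$, so \eqref{eq:cond} implies
\[
\bigl\|(\delta_\sigma-\delta(f,X))_+\bigr\|_{L^\kappa}\le C\Bigl(1+\kappa\frac{rm}n+\kappa^2\frac{r^2m}{n^2}\Bigr)\le C\kappa^2\frac{rm}n .
\]
Markov's inequality with $\kappa=c\sqrt\lambda$ proves \eqref{eq:tail}. If this $\kappa$ is less than one, then \eqref{eq:tail} holds after enlarging $C$.

For item~iii, note that outside the event in \eqref{eq:tail} we have $s:=\delta(f,X)-p\ge\lambda\sqrt{rm}$. Also $p\le Crm$ by \eqref{eq:order}. Given such an $X$, Proposition~\ref{prop:almt} bounds the probability of recovery by $4\exp\bigl(-s^2/(8(p+2s))\bigr)\le4e^{-c\lambda}$. \qed

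\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}
Let $\cC_0:=\{y\in\cC:y_1=\dots=y_r\}$, so that $\dnuc=d_\sigma+\E\dist^2(z,\cC_0)$. Let $\hat\tau$ be the minimizer in \eqref{eq:dnuc}. The projection $\hat y$ of $z$ onto $\cC_0$ has entries $\hat\tau$ for $\alpha\le r$ and $\min\{z_\beta,\hat\tau\}$ for $\beta>r$. Put $\hat\xi:=z-\hat y$. Since $\one\in\cC_0$, we have $\sum_\alpha\hat\xi_\alpha\le0$.

Suppose that
\begin{equation}\label{eq:below}
\max_{\alpha\le r}z_\alpha\le\hat\tau .
\end{equation}
Then $\hat\xi_\alpha\le0$ for $\alpha\le r$, while $\hat\xi_\beta\ge0$ for $\beta>r$. Every $y\in\cC$ therefore satisfies $\langle\hat\xi,y\rangle\le(\min_{\alpha\le r}y_\alpha)\sum_\gamma\hat\xi_\gamma\le0$. So $\hat\xi\in\cC^\circ$, and $\hat y$ is also the projection of $z$ onto $\cC$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:diff}
\dnuc-\delta_\sigma\le Cnm\,\Prob\{\eqref{eq:below}\text{ fails}\}^{1/2}.
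\end{equation}

To prove \eqref{eq:simple} we may assume $m\ge100$, by enlarging $C$. We have $n\hat\tau\ge\sum_\alpha\hat y_\alpha\ge\sum_\alpha z_\alpha$. By \eqref{eq:nucmean}, the last sum has mean at least $0.2\,n\sqrt m$. By (F1) and (F2), with probability at least $1-Ce^{-cm}$,
\[
\hat\tau\ge0.18\sqrt m\qquad\text{and}\qquad\max_{\alpha\le r}z_\alpha\le\sqrt{m/50}+\sqrt m/100<0.16\sqrt m .
\]
Now \eqref{eq:simple} follows from \eqref{eq:diff}.

Let $m=n$ and $r/n\to\rho$. Evaluate the derivative of the convex objective in \eqref{eq:dnuc} at $\tau=x\sqrt{(1-\rho)n}$, and divide it by $2n^{3/2}\sqrt{1-\rho}$. The sum $\sum_{\alpha\le r}z_\alpha$ is normal with variance $r$. By the quarter-circle law for $G_{k+1}$, the result converges in probability to
\begin{equation}\label{eq:limit}
\rho x-(1-\rho)h(x).
\end{equation}

If $\rho>0$, then \eqref{eq:limit} is strictly increasing, with a unique zero $x_\rho\in(0,2)$. Hence $\hat\tau/\sqrt n\to t_\rho:=x_\rho\sqrt{1-\rho}$ in probability. The law of $\hat\tau$ does not depend on $\sigma$. Moreover, $\hat\tau$ is a $1$-Lipschitz function of the Gaussian matrices, so by (F1) fixed deviations from this limit have exponentially small probability. The relation $h(x_\rho)/x_\rho=\rho/(1-\rho)$ shows that $x_\rho$ decreases strictly in $\rho$, and that
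\[
t_\rho^2>2\rho\iff x_\rho^3>2h(x_\rho)\iff x_\rho>x_c\iff\rho<\rho_c .
\]
The same holds with all inequalities reversed.

If $0<\rho<\rho_c$, then $\sqrt{2r_i}\le(\sqrt{2\rho}+o(1))\sqrt n$ for every $i$. By (F1) and (F2), \eqref{eq:below} fails with exponentially small probability, uniformly in $\sigma$. Item~i follows from \eqref{eq:diff}. The case $\rho=0$ is covered by \eqref{eq:simple}.

If $\rho>\rho_c$, take the flat spectrum and insert $\tau_1=\hat\tau$ into \eqref{eq:delta}. This gives
\[
\dnuc-\dflat\ge\E\sum_{\alpha\le r}(z_\alpha-\hat\tau)_+^2 .
\]
The empirical law of $z_\alpha/\sqrt n$, $\alpha\le r$, tends to the semicircle law on $[-\sqrt{2\rho},\sqrt{2\rho}]$, and $t_\rho<\sqrt{2\rho}$. This proves item~ii.

If $\rho=0$, then \eqref{eq:limit} is negative for all $x<2$, so $\hat\tau\ge(2-o(1))\sqrt n$ with probability tending to one. Evaluate \eqref{eq:dnuc} for distinct singular values, where $d_\sigma=r(2n-r-1)$ and $z_1,\dots,z_r$ are standard normal. This gives $\dnuc\ge(6-o(1))rn$. Item~iii follows from \eqref{eq:upper} and item~i. \qed

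\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}
Let $U_1$ and $V_1$ consist of the first $r$ columns of $U$ and $V$. Let $\Sigma:=\diag(\sigma_1,\dots,\sigma_r)$, and let $Q\in O(r)$ be an independent Haar matrix. Then $X_Q:=U_1Q\Sigma Q^\T V_1^\T$ has the law of $X$. We condition on $(\cA,U_1,V_1)$.

All matrices $X_Q$ lie in the relative interior of the convex set
\[
\{U_1SV_1^\T:S\succeq0,\ \trace S=\trace\Sigma\},
\]
on which the nuclear norm is constant. They therefore share one descent cone for the nuclear norm. Suppose that this cone contains some $\Delta\in\ker\cA$ with $\Delta\ne0$. It suffices to show that $f$ then fails at $X_Q$ with probability at least $1/r$, or at least $c$ for the second claim.

Let $B$ be the symmetric part of $U_1^\T\Delta V_1$, and let $\Delta_\perp:=(I-U_1U_1^\T)\Delta(I-V_1V_1^\T)$. The directional derivative of the nuclear norm satisfies
\begin{equation}\label{eq:deriv}
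\trace B+\nuc{\Delta_\perp}\le0 .
\end{equation}
We claim that $B\ne0$. If $B=0$, then for small $s>0$ the matrix $M=X_Q+s\Delta$ satisfies $\langle U_1V_1^\T,M\rangle=\trace\Sigma\ge\nuc{M}$. This forces $M=U_1SV_1^\T$ with $S\succeq0$. Hence $\Delta=U_1BV_1^\T=0$, a contradiction.

Let $b\in\R^r$ be the diagonal of $Q^\T BQ$. It is exchangeable and has a nonpositive sum. We use the cycle lemma \cite{Spitzer}. Subtract the mean from $b$, and shift it cyclically so that it starts just after a maximal partial sum. All partial sums are then nonpositive, and they remain so when the mean is added back. Hence, with probability at least $1/r$,
\[
b_1+\dots+b_j\le0\qquad\text{for all }1\le j<r .
\]
These inequalities are almost surely strict. Indeed, $b_1+\dots+b_j=\langle B,P\rangle$ for a uniformly random projection $P$ of rank $j$. Such projections form a connected analytic manifold that spans the symmetric matrices, so $\langle B,P\rangle$ vanishes only on a null set.

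For $j<r$, the sum of the $j$ largest singular values is differentiable at $X_Q$, with derivative $b_1+\dots+b_j$ in direction $\Delta$. For $j\ge r$ it is bounded by the nuclear norm. On the above event, therefore, $\|X_Q+s\Delta\|_{g_\sigma}\le1$ for small $s>0$. By Proposition~\ref{prop:formula}, $X_Q+s\Delta\in\conv(\cO_\sigma)$, and on this set $f\le f(X_Q)$. So $f$ fails, which proves the first claim.

Now let $f=\|\cdot\|_{\ell_q,r*}$. We may assume $r\ge3$. Let $B_0$ be the traceless part of $B$. If $B_0=0$, then all $b_j$ are negative, and the preceding argument applies to every $Q$. So let $B_0\ne0$.

Let $d_1\ge\dots\ge d_r\ge0$ be the entries of the gradient of $\ell_q$ at $(\sigma_1,\dots,\sigma_r)$. They are not all equal. By the equality case of von Neumann's inequality, the subgradients of $f$ at $X_Q$ are the matrices $U_1Q\diag(d)Q^\T V_1^\T+W$ with $U_1^\T W=0$, $WV_1=0$ and $\spec{W}\le d_r$. Let $D_0\ne0$ be the traceless part of $\diag(d)$. Since $d_r$ is at most the mean of $d$, \eqref{eq:deriv} gives
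\[
f'(X_Q;\Delta)=\langle d,b\rangle+d_r\nuc{\Delta_\perp}\le\langle D_0,Q^\T B_0Q\rangle=:\varphi(Q).
\]
It remains to show that $\Prob\{\varphi<0\}\ge c$. Rescale so that $\fro{B_0}=\fro{D_0}=1$. Changing the sign of a column of $Q$ does not affect $\varphi$, so we may take $Q\in SO(r)$.

Schur orthogonality on the traceless symmetric matrices gives $\E\varphi=0$ and $\E\varphi^2=2/((r-1)(r+2))$. Further, $\fro{\nabla\varphi}\le2\fro{B_0QD_0}$. In an eigenbasis of $B_0$, the quantity $\fro{B_0QD_0}^2$ is a convex combination of squared entries of a Haar matrix. Hence $\E\fro{\nabla\varphi}^4\le48/r^2$. The Poincar\'e inequality on $SO(r)$ states that $\operatorname{Var}\psi\le(C/r)\E\fro{\nabla\psi}^2$ for smooth $\psi$ \cite[Chapter~5]{Meckes}. With $\psi=\varphi^2$ it gives
\[
\E\varphi^4\le(\E\varphi^2)^2+\frac C{r^2}(\E\varphi^4)^{1/2},
\]
so $\E\varphi^4\le C(\E\varphi^2)^2$. By H\"older's inequality, $\E\varphi_-=\frac12\E|\varphi|\ge c(\E\varphi^2)^{1/2}$. The Cauchy--Schwarz inequality then yields $\Prob\{\varphi<0\}\ge c$. \qed

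\end{document}
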